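# THE SHARP BOUND ON TOTAL INERTIA IN PROXIMAL ALGORITHMS FOR *m*-CYCLICALLY MONOTONE AND SECTORIAL VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study solvable variational inequality and equilibrium problems in Hilbert space whose operator is maximal monotone and $m$-cyclically monotone for some $m\ge3$. We consider the inertial proximal algorithm with a constant step size and variable nonnegative coefficients on finitely many previous steps. If the upper bounds of the coefficients add up to less than $\cos(\pi/m)$, the iterates converge weakly, with no summability hypothesis. No larger constant is valid for all lengths of memory. The same holds, with $\cos\theta$, for nonlinear $\theta$-sectorial operators. For that class the bound is also asymptotically sharp, as $\theta\to0$, for the classical method with one constant coefficient. The proof rests on a sharp inequality for cycles of arbitrary length. For these operators it also gives the residual rate $O(1/n)$ of the proximal point algorithm and extends Brézis' regularity theorems for gradient flows.

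*Mathematics subject classification (2020):* 47H05, 47J20, 47J25, 47J35, 49J40.

*Key words and phrases:* variational inequality, equilibrium problem, inertial proximal algorithm, cyclic monotonicity, sectorial operator, maximal regularity.

## 1. Introduction

Variational inequalities and equilibrium problems extend convex minimization to models that have no objective function. The proximal method applies to them, but it behaves worse there. In minimization the objective serves as an energy which controls the steps. A general monotone problem has no such energy.

The difference is clearest for the inertial proximal method
$$u_{n+1}=(I+\rho A)^{-1}\big(u_n+\alpha_n(u_n-u_{n-1})\big).$$
For the subdifferential of a convex function, Alvarez [1] obtained convergence with inertia arbitrarily close to $1$. For a maximal monotone operator, Alvarez and Attouch [2] proved convergence for nondecreasing $\alpha_n\le\alpha<1/3$. For larger inertia they assumed $\sum\alpha_n\|u_n-u_{n-1}\|^2<\infty$, a condition on the sequence that is to be computed. Kazmi, Khaliq and Raouf [19, Theorem 4.3] use a hypothesis of the same kind for a mixed set-valued variational inequality with a skew-symmetric term.

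Later work admits larger inertia by adding relaxation or Yosida regularization [4, 5], and treats schemes with longer memory [15]. We do not know of an earlier result which connects the values $1/3$ and $1$ for the unmodified method on nonlinear, nonsmooth problems.

There is a classical scale between the two cases. Monotonicity, like the skew-symmetry in [19], is an inequality for cycles of two points. Subdifferentials satisfy it for cycles of every length. Between them lie the $m$-cyclically monotone operators [3, 8] and the related angle-bounded operators [6, 13]. We ask how much inertia each level of this scale permits.

We work with nonlinear $\theta$-sectorial operators, a class which contains the $m$-cyclically monotone ones for $\theta=\pi/m$. For maximal monotone operators of this class we prove the following, assuming in (b) and (d) that a zero exists.

(a) Every cycle in the graph, of any length, satisfies an inequality with the best constant $\sin\theta$ (Theorem 3.1). This yields an energy estimate although there is no potential (Theorem 3.2).

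(b) With a constant step size, nonnegative coefficients and total inertia below $\cos\theta$, the steps are square summable and the iterates converge weakly (Theorem 4.1). The coefficients need not be monotone. For $m=3$ the bound is already $1/2$.

(c) The constant $\cos\theta$ is optimal when all lengths of memory are admitted (Theorem 5.1). For one-step inertia the critical value in the sectorial class is $1-\theta^2/2+o(\theta^2)$ (Theorem 5.2).

(d) The proximal point algorithm has residual $O(1/n)$ (Theorem 4.2). Brézis and Lions [14] proved this for subdifferentials, while the exact order for general monotone operators is $n^{-1/2}$ [17]. The regularity theorems of Brézis [12] extend as well (Corollary 4.1).

## 2. Preliminaries

Let $H$ be a real Hilbert space. We identify a set-valued operator with its graph. We use the standard facts on maximal monotone operators from [9]: Minty's theorem, firm nonexpansiveness of resolvents, and maximality of the sum with a continuous monotone map defined on $H$. We also use Opial's lemma and the sequential closedness of the graph when one component converges weakly and the other strongly.

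Let $K\subset H$ be nonempty and convex. Let $T_1,T_2,T_3$ be set-valued maps on $H$, let $N:H\times H\to H$, and let $F$ and $b$ be real-valued bifunctions. For $u,v\in K$ and $\xi=(x,y,z)\in T(u):=T_1(u)\times T_2(u)\times T_3(u)$, put
$$\Phi(u,\xi;v)=F(x,v)+\langle N(y,z),v-u\rangle+b(v,u)-b(u,u).$$
The generalized mixed set-valued variational inequality problem (GMSVIP) of [19] asks for $u\in K$ and $\xi\in T(u)$ with
$$\Phi(u,\xi;v)\ge0\quad\text{for all }v\in K.\tag{2.1}$$
We associate with it the operator
$$A=\{(u,a)\in K\times H:\ \text{for some }\xi\in T(u),\ \ \Phi(u,\xi;v)\ge\langle a,v-u\rangle\ \text{ for all }v\in K\}.\tag{2.2}$$
The zeros of $A$ are the solutions of (2.1). For $\rho>0$ and $w\in H$, the auxiliary problem
$$\rho\,\Phi(u,\xi;v)+\langle u-w,v-u\rangle\ge0\quad\text{for all }v\in K\tag{2.3}$$
says that $w\in u+\rho A(u)$. By Minty's theorem, a monotone $A$ is therefore maximal exactly when (2.3) is solvable for every $w\in H$.

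**Some special cases**

(I) Let $G:H\to H$ be monotone and Lipschitz, and let $\varphi$ be proper, convex and lower semicontinuous with domain $K$. The mixed variational inequality with $\Phi=\langle G(u),v-u\rangle+\varphi(v)-\varphi(u)$ gives the maximal monotone operator $A=G+\partial\varphi$.

(II) Let $K$ be closed and $\Phi=F(u,v)$. Suppose that $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$. Suppose also that $F$ is upper hemicontinuous in $u$, and convex and lower semicontinuous in $v$. Then (2.3) is solvable [11], so $A$ is maximal monotone.

Let $D$ be the open unit disc in $\mathbb R^2=\mathbb C$. A Lipschitz map $(X,Y):D\to H\times H$ is differentiable almost everywhere [10, Chapter 6]. Denote its partial derivatives by subscripts and put
$$E=\langle Y_1,X_1\rangle+\langle Y_2,X_2\rangle,\qquad \Omega=\langle Y_1,X_2\rangle-\langle Y_2,X_1\rangle .$$
If $(X,Y)$ takes its values in a monotone operator, then $E\ge0$.

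DEFINITION 2.1. A monotone operator $A$ is said to be

(i) *$m$-cyclically monotone* if $\sum_k\langle a_k,u_{k+1}-u_k\rangle\le0$ whenever $(u_k,a_k)\in A$, $k\in\mathbb Z/m\mathbb Z$;

(ii) *$\sigma$-angle-bounded* if $\langle a_1-a_3,u_3-u_2\rangle\le\sigma\langle a_1-a_2,u_1-u_2\rangle$ whenever $(u_k,a_k)\in A$, $k=1,2,3$;

(iii) *$\theta$-sectorial*, where $0\le\theta<\pi/2$, if every Lipschitz map $(X,Y):D\to A$ satisfies
$$|\Omega|\le E\tan\theta\quad\text{almost everywhere}.\tag{2.4}$$

REMARK 2.1. (i) For a $C^1$ map on $\mathbb R^d$, condition (2.4) says that the numerical range of every Jacobian lies in the sector $|\arg z|\le\theta$.

(ii) The operator (2.2) is $m$-cyclically monotone if $\sum_k\Phi(u_k,\xi_k;u_{k+1})\le0$ for all cycles of length $m$ in $K$ and all $\xi_k\in T(u_k)$. For $m=2$ and the term $b$ alone, this condition is skew-symmetry.

LEMMA 2.1. (i) *An $m$-cyclically monotone operator, $m\ge3$, is $\pi/m$-sectorial. In particular, subdifferentials of convex functions are $0$-sectorial.*

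(ii) *A $\sigma$-angle-bounded operator, $\sigma\ge1/4$, is $\theta$-sectorial with $\cos\theta=1/(2\sqrt\sigma)$.*

(iii) *A $\mu$-strongly monotone, $L$-Lipschitz map is $\theta$-sectorial with $\cos\theta=\mu/L$.*

*Proof.* Fix a point $s$ at which $(X,Y)$ is differentiable. For $\xi,\eta\in\mathbb C$ put $\beta(\xi,\eta)=\langle Y'(s)\xi,X'(s)\eta\rangle$. Expansion in coordinates gives
$$\beta(\xi,\eta)+\beta(i\xi,i\eta)=E\,\langle\xi,\eta\rangle+\Omega\det(\xi,\eta).\tag{2.5}$$

(i) Let $\zeta=e^{\pm2\pi i/m}$ and apply cyclic monotonicity at the parameters $s+t\zeta^k$. The cyclic sum does not change when $Y(s)$ is subtracted from all values of $Y$. Dividing by $t^2$ and letting $t\to0$, we get $\sum_k\beta(\zeta^k,\zeta^{k+1}-\zeta^k)\le0$. Add the corresponding inequality for the parameters $s+it\zeta^k$. By (2.5),
$$E\big(\cos(2\pi/m)-1\big)\pm\Omega\sin(2\pi/m)\le0 .$$
This is (2.4) with $\theta=\pi/m$. For subdifferentials let $m\to\infty$.

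(ii) The parameters $s+t\xi$, $s$, $s+t\eta$ give $\beta(\xi,\eta)\le\sigma\beta(\xi,\xi)+\beta(\eta,\eta)$. Add the same inequality for $i\xi,i\eta$, take $|\xi|=1$ and $|\eta|=\sqrt\sigma$, and maximize over the direction of $\eta$. We obtain $(E^2+\Omega^2)^{1/2}\le2\sqrt\sigma\,E$, as required.

(iii) Let $Q=\|X_1\|^2+\|X_2\|^2$. The vectors $(X_1,X_2)$ and $(X_2,-X_1)$ are orthogonal in $H\times H$, so Bessel's inequality gives $E^2+\Omega^2\le L^2Q^2$. Since $E\ge\mu Q$, the claim follows. ∎

LEMMA 2.2. *Inverses, positive multiples and finite Cartesian products of $\theta$-sectorial operators are $\theta$-sectorial. So is $A+G$, if $A$ and $G$ are $\theta$-sectorial and $G:H\to H$ is Lipschitz.*

*Proof.* Exchanging $X$ and $Y$ preserves $E$ and $|\Omega|$. Both $E$ and $\Omega$ are linear in $Y$ and additive over products. Finally, if $(X,Y)$ is a Lipschitz map into $A+G$, then $(X,Y-G\circ X)$ and $(X,G\circ X)$ are Lipschitz maps into $A$ and $G$. ∎

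In particular, the nondifferentiable term $\varphi$ in case (I) does not increase the angle.

LEMMA 2.3. *Let $(t_n)_{n\ge1}$ be nonnegative and nonincreasing, with $n\,t_{2n}^2\le c\,t_n$ for all $n$. Then $t_n\le2\max\{t_1,4c\}/n$.*

*Proof.* The numbers $s_n=nt_n$ satisfy $s_{2n}^2\le4cs_n$. By induction, $s_n\le\max\{t_1,4c\}$ when $n$ is a power of $2$. Monotonicity gives the other indices. ∎

## 3. Cyclic inequality and energy estimate

We begin with closed curves. The idea is to fill the curve with a harmonic disc and to apply (2.4) inside it. On the boundary this produces a Hilbert transform in time, a device that goes back to Kaplan [18] for linear parabolic equations.

LEMMA 3.1. *Let $B:H\to H$ be Lipschitz and $\theta$-sectorial, and let $x:\mathbb R/2\pi\mathbb Z\to H$ be Lipschitz. Then*
$$\int_0^{2\pi}\langle B(x),x'\rangle\,dt\le\sin\theta\,\|B(x)\|_{L^2}\,\|x'\|_{L^2}.$$

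*Proof.* The Fejér means of $x$ converge to $x$ uniformly, and their derivatives converge to $x'$ in $L^2$. We may therefore assume that $x(t)=\sum_{j\ge0}(p_j\cos jt+q_j\sin jt)$ is a finite sum. Put
$$X(re^{it})=\sum_j r^j(p_j\cos jt+q_j\sin jt),\qquad Y=B\circ X .$$
The map $X$ is a harmonic polynomial, and its outer normal derivative on the unit circle is
$$\nu(t)=\sum_j j(p_j\cos jt+q_j\sin jt).$$
Apply Green's formulas to the Lipschitz functions $\langle Y,X_1\rangle$ and $\langle Y,X_2\rangle$. Since $X_{12}=X_{21}$ and $\Delta X=0$, we get
$$I_1:=\int_0^{2\pi}\langle B(x),x'\rangle\,dt=\int_D\Omega,\qquad I_2:=\int_0^{2\pi}\langle B(x),\nu\rangle\,dt=\int_D E .$$
Hence $|I_1|\le I_2\tan\theta$, so that $I_1^2\le\sin^2\theta\,(I_1^2+I_2^2)$.

The Fourier expansions show that $x'$ and $\nu$ are orthogonal in $L^2$ and have equal norms. By Bessel's inequality, $I_1^2+I_2^2\le\|B(x)\|_{L^2}^2\|x'\|_{L^2}^2$. This proves the lemma. ∎

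An algorithm visits only the vertices of a polygon. On the edges the operator may be very large, or undefined. The next proof removes this difficulty without loss in the constant.

THEOREM 3.1. *Let $A$ be maximal monotone and $\theta$-sectorial. For every $l\ge1$ and all $(u_k,a_k)\in A$, $k\in\mathbb Z/l\mathbb Z$,*
$$\sum_k\langle a_k,u_{k+1}-u_k\rangle\le\sin\theta\,\Big(\sum_k\|a_k\|^2\Big)^{1/2}\Big(\sum_k\|u_{k+1}-u_k\|^2\Big)^{1/2}.\tag{3.1}$$

*Proof. Step 1: truncation.* Let $r=\max_k\|a_k\|$. We first show that
$$\sum_k\langle a_k,u_{k+1}-u_k\rangle\le r\sin\theta\sum_k\|u_{k+1}-u_k\|.\tag{3.2}$$
Let $P$ be the projection onto the closed ball of radius $r$ about $0$. For $0<\varepsilon<1$ put
$$G(a)=\varepsilon a+\varepsilon^{-1}(a-Pa),\qquad B=(A^{-1}+G)^{-1}.$$
The map $G$ is the Lipschitz gradient of a convex function, and $A^{-1}+G-\varepsilon I$ is maximal monotone. Thus $B$ is defined on all of $H$, single-valued, monotone and Lipschitz. By Lemmas 2.1 and 2.2 it is $\theta$-sectorial. For $w_k=u_k+\varepsilon a_k$ we have $B(w_k)=a_k$.

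Let $w\in[w_k,w_{k+1}]$, $a=B(w)$ and $s=\|a-Pa\|$. Both $(w-G(a),a)$ and $(w_k-G(a_k),a_k)$ belong to $A$. Monotonicity and the projection inequality give
$$\langle a-a_k,w-w_k\rangle\ge\langle a-a_k,G(a)-G(a_k)\rangle\ge\varepsilon^{-1}\langle a-a_k,a-Pa\rangle\ge\varepsilon^{-1}s^2 .$$
The left side is at most $(s+2r)\|w_{k+1}-w_k\|$, and the edge lengths are bounded independently of $\varepsilon$. Therefore $\|B(w)\|\le r+o(1)$ as $\varepsilon\to0$, uniformly on the closed polygon with vertices $w_k$.

Let $x$ traverse this polygon with constant speed. Monotonicity of $B$ along each edge and Lemma 3.1 yield
$$\sum_k\langle a_k,w_{k+1}-w_k\rangle\le\int_0^{2\pi}\langle B(x),x'\rangle\,dt\le(r+o(1))\sin\theta\sum_k\|w_{k+1}-w_k\| .$$
Letting $\varepsilon\to0$ proves (3.2).

*Step 2: passage to a product space.* The operator $A\times\dots\times A$ on $H^l$ is maximal monotone and $\theta$-sectorial. It contains the pairs
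$$U_k=(u_{k+1},\dots,u_{k+l}),\qquad \mathbf a_k=(a_{k+1},\dots,a_{k+l}).$$
The numbers $\langle\mathbf a_k,U_{k+1}-U_k\rangle$, $\|\mathbf a_k\|^2$ and $\|U_{k+1}-U_k\|^2$ do not depend on $k$. They are the three sums in (3.1). Apply (3.2) to this cycle and divide by $l$. ∎

REMARK 3.1. The constant in (3.1) is best possible. For $A(u)=e^{i\theta}u$ on $\mathbb C$ and $u_k=e^{2\pi ik/l}$, equality holds with $\sin(\theta-\pi/l)$ in place of $\sin\theta$.

We now pass from cycles to trajectories. For a fixed zero $p$ of $A$, define
$$V(u,g)=\inf\Big\{\frac4M\,\|u+Mg-p\|^2:\ M=1,2,\dots\Big\}.$$
Then
$$V(u,g)\le18R\,\|g\|\qquad\text{if }\|u-p\|\le R\text{ and }\|g\|\le R.\tag{3.3}$$
For $g=0$ let $M\to\infty$. Otherwise take $M=\lceil R/\|g\|\rceil$. Then $s=M\|g\|/R\in[1,2]$, and $V(u,g)\le4R\|g\|(1+s)^2/s\le18R\|g\|$.

THEOREM 3.2. *Let $A$ be maximal monotone and $\theta$-sectorial, let $0\in A(p)$ and $\rho>0$. Let $g_0\in\rho A(u_0)$, let $e_1,\dots,e_l\in H$ be arbitrary, and put $u_n=(I+\rho A)^{-1}(u_{n-1}+e_n)$. Then*
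$$\cos^2\theta\sum_{n=1}^l\|u_n-u_{n-1}\|^2\le V(u_0,g_0)+\sum_{n=1}^l\|e_n\|^2.\tag{3.4}$$

*Proof.* Replacing $A$ by $\rho A$, we assume $\rho=1$. Define the *cost* of a step from $(v,c)\in A$ to $(v',c')\in A$ to be $\|v'-v+c'\|^2$. Put $g_n=u_{n-1}+e_n-u_n\in A(u_n)$. The $n$th step of the given sequence then costs $\|e_n\|^2$.

Consider first a closed chain $(v_k,c_k)$ in $A$, and put
$$\gamma^2=\sum_k\|c_k\|^2,\qquad \delta^2=\sum_k\|v_k-v_{k-1}\|^2,\qquad \gamma,\delta\ge0 .$$
Theorem 3.1, applied in reverse order, gives $\sum_k\langle c_k,v_k-v_{k-1}\rangle\ge-\gamma\delta\sin\theta$. Hence
$$\text{total cost}\ \ge\ \gamma^2-2\gamma\delta\sin\theta+\delta^2\ \ge\ \delta^2\cos^2\theta.\tag{3.5}$$

Next we join $(p,0)$ to an arbitrary $(u,g)\in A$. Fix an integer $M\ge1$ and let $\lambda=\|u+Mg-p\|$. For $0\le j\le M$ put
$$w_j=p+\frac jM(u+Mg-p),\qquad v_j=(I+MA)^{-1}w_j,\qquad c_j=\frac{w_j-v_j}M .$$
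This chain lies in $A$ and runs from $(p,0)$ to $(u,g)$. Both $(I+MA)^{-1}$ and $I-(I+MA)^{-1}$ are nonexpansive, so $\|v_j-v_{j-1}\|\le\lambda/M$ and $\|c_j\|\le\lambda/M$. In either direction the chain costs at most $4\lambda^2/M$.

Now form a closed chain from four pieces:

1. the chain with $M$ steps from $(p,0)$ to $(u_0,g_0)$;
2. the given sequence, up to $(u_l,g_l)$;
3. further steps with $e_n=0$, of cost zero, up to an index $l'$;
4. the chain with $M'$ steps from $(u_{l'},g_{l'})$ back to $(p,0)$.

On the third piece $\|u_n-p\|^2+\|g_n\|^2\le\|u_{n-1}-p\|^2$. Thus $\|u_{l'}-p\|\le\|u_l-p\|$, and $g_{l'}\to0$ as $l'\to\infty$. By (3.5), the left side of (3.4) is at most
$$\frac4M\|u_0+Mg_0-p\|^2+\sum_{n=1}^l\|e_n\|^2+\frac4{M'}\big(\|u_l-p\|+M'\|g_{l'}\|\big)^2 .$$
Let $l'\to\infty$, then $M'\to\infty$, and take the infimum over $M$. ∎

## 4. Inertial proximal iterative algorithm and results

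**Iterative algorithm 4.1.** Fix $\rho>0$, an integer $q\ge1$ (the *memory*) and numbers $\bar\alpha_1,\dots,\bar\alpha_q\ge0$. We call $\alpha=\bar\alpha_1+\dots+\bar\alpha_q$ the *total inertia*. Choose arbitrary $u_{-q},\dots,u_0\in H$, and write $d_n=u_n-u_{n-1}$. For $n\ge1$ choose any $\alpha_{n,j}\in[0,\bar\alpha_j]$ and compute
$$e_n=\sum_{j=1}^q\alpha_{n,j}\,d_{n-j},\qquad u_n=(I+\rho A)^{-1}(u_{n-1}+e_n).\tag{4.1}$$

For GMSVIP (2.1), each step solves the auxiliary problem (2.3) with $w=u_{n-1}+e_n$. The case $q=1$ is the inertial scheme of [2, 19]. The vector $g_n=e_n-d_n\in\rho A(u_n)$ is the *residual*.

THEOREM 4.1. *Let $A$ be maximal monotone and $\theta$-sectorial, and suppose that it has a zero. If $\alpha<\cos\theta$, then every sequence generated by Iterative algorithm 4.1 has the following properties:*

(i) $\sum_n\|u_n-u_{n-1}\|^2<\infty$;

(ii) *$u_n$ converges weakly to a zero of $A$;*

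(iii) *$\sum_{k>n}\|d_k\|^2=O(1/n)$ and $\min_{1\le k\le n}\|g_k\|=O(1/n)$.*

*In particular, for a maximal monotone operator with a zero, these conclusions hold if it is $m$-cyclically monotone and $\alpha<\cos(\pi/m)$, or if it is $\sigma$-angle-bounded, $\sigma\ge1/4$, and $\alpha<1/(2\sqrt\sigma)$.*

*Proof.* (i) The Cauchy–Schwarz inequality gives $\|e_n\|^2\le\alpha\sum_j\bar\alpha_j\|d_{n-j}\|^2$. Hence, for $1\le k<l$,
$$\sum_{n=k+1}^l\|e_n\|^2\le\alpha^2\sum_{n=k+1-q}^l\|d_n\|^2 .$$
Apply Theorem 3.2 with the starting pair $(u_k,g_k)$. We obtain
$$(\cos^2\theta-\alpha^2)\sum_{n=k+1}^l\|d_n\|^2\le V(u_k,g_k)+\alpha^2\sum_{n=k+1-q}^k\|d_n\|^2.\tag{4.2}$$
The right side does not depend on $l$. This proves (i), and it follows that $g_n\to0$.

(ii) Given (i), we can follow the argument of [2]. Let $p$ be any zero of $A$ and put $h_n=\|u_n-p\|^2$. Since the resolvent is nonexpansive,
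$$h_n\le h_{n-1}+2\sum_j\alpha_{n,j}\langle d_{n-j},u_{n-1}-p\rangle+\|e_n\|^2 .$$
For $k=n-j$ we have
$$2\langle d_k,u_{n-1}-p\rangle=h_k-h_{k-1}+\|d_k\|^2+2\langle d_k,u_{n-1}-u_k\rangle .$$
Put $\delta_n=\max\{h_n-h_{n-1},0\}$. Then, with $C$ depending only on $q$,
$$\delta_n\le\sum_{j=1}^q\bar\alpha_j\,\delta_{n-j}+C\sum_{j=1}^q\|d_{n-j}\|^2 .$$
Sum over $n$. Since $\alpha<1$, part (i) gives $\sum_n\delta_n<\infty$, and so $h_n$ converges. In particular $(u_n)$ is bounded. As $g_n\to0$, each weak sequential cluster point is a zero of $A$. Opial's lemma proves (ii).

(iii) Put $S_k=\sum_{n>k}\|d_n\|^2$ and $\Delta_k=S_{k-q-1}-S_k$. The sequence $(\Delta_k)$ is bounded, and $\|g_k\|\le2\sqrt{\Delta_k}$. Since $(u_k)$ and $(g_k)$ are bounded, (3.3) and (4.2) give a constant $c$ such that
$$S_k^2\le c\,\Delta_k\qquad(k\ge1).$$
Thus $t_i=S_{i(q+1)}$ satisfies $t_i^2\le c(t_{i-1}-t_i)$. Summation over $n<i\le2n$ gives $n\,t_{2n}^2\le c\,t_n$. By Lemma 2.3, $S_n=O(1/n)$. Consequently $\sum_{n<k\le2n}\|g_k\|^2=O(1/n)$, and the smallest term of this sum is $O(1/n^2)$.

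The last assertion of the theorem follows from Lemma 2.1. ∎

Without inertia, the rate holds for the last iterate and has an explicit constant.

THEOREM 4.2. *Let $A$ be maximal monotone and $\theta$-sectorial, with $0\in A(p)$. For $u_0\in H$ and $u_n=(I+\rho A)^{-n}u_0$,*
$$\|u_n-u_{n-1}\|\le\frac{144\,\|u_0-p\|}{n\cos^2\theta}\qquad(n\ge1).$$

*Proof.* Let $R=\|u_0-p\|$. The numbers $t_n=\|d_n\|=\|g_n\|$ are nonincreasing, and both $t_n$ and $\|u_n-p\|$ are at most $R$. Theorem 3.2, started at $(u_n,g_n)$, and (3.3) give $n\,t_{2n}^2\cos^2\theta\le18R\,t_n$. Apply Lemma 2.3. ∎

These estimates survive the limit $\rho\to0$. We use the following known result [7, Section 4.1]. Let $A$ be maximal monotone, $u_0\in\overline{\operatorname{dom}A}$ and $f\in L^1(0,T;H)$. Then the iterates
$$u_n=(I+\rho A)^{-1}\Big(u_{n-1}+\int_{(n-1)\rho}^{n\rho}f\,dt\Big),\qquad\rho=T/l,\tag{4.3}$$
regarded as step functions, converge uniformly as $l\to\infty$ to a continuous function $u$. This function is the mild solution of $u'+Au\ni f$, $u(0)=u_0$.

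COROLLARY 4.1. *Let $A$ be maximal monotone and $\theta$-sectorial, with $0\in A(p)$.*

(i) *If $a_0\in A(u_0)$ and $f\in L^2(0,T;H)$, then $u\in H^1(0,T;H)$ and*
$$\cos^2\theta\,\|u'\|_{L^2}^2\le\|f\|_{L^2}^2+18\,\|a_0\|\,\|u_0-p\| .$$

(ii) *If $u_0\in\overline{\operatorname{dom}A}$ and $f=0$, then $u(t)\in\operatorname{dom}A$ for every $t>0$, and*
$$\operatorname{dist}\big(0,A(u(t))\big)\le\frac{144\,\|u_0-p\|}{t\cos^2\theta}.$$

*Proof.* (i) Fix $R>\|u_0-p\|$. Apply (3.4) to (4.3) with $g_0=\rho a_0$ and divide by $\rho$. For small $\rho$, (3.3) gives
$$\cos^2\theta\sum_n\|d_n\|^2/\rho\le\|f\|_{L^2}^2+18R\|a_0\| .$$
The sum is the squared $L^2$ norm of the derivative of the piecewise affine interpolant. These interpolants converge uniformly to $u$. Use weak lower semicontinuity of the norm, and let $R\downarrow\|u_0-p\|$.

(ii) Take $T=t$. By Theorem 4.2, the vectors $-d_l/\rho\in A(u_l)$ obey the stated bound. Since $u_l\to u(t)$, any weak sequential cluster point of these vectors belongs to $A(u(t))$. ∎

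For subdifferentials, both conclusions are due to Brézis [12], with better constants. For linear operators they belong to the theory of analytic semigroups, where maximal $L^2$ regularity is due to de Simon [20].

## 5. Sharpness of the inertia bound

Let $\alpha^*(\theta,q)$ be the supremum of the numbers $\alpha$ with the following property. For every maximal monotone $\theta$-sectorial operator with a zero, all sequences of Iterative algorithm 4.1 with memory $q$ and total inertia at most $\alpha$ converge weakly. Define $\alpha_m^*(q)$ in the same way for $m$-cyclically monotone operators.

Both results of this section use the same orbit in $\mathbb C$. Let $0<\phi<\pi/2$, and put
$$\omega=\phi/q,\qquad u_n=e^{-in\omega},\qquad e_n=\cos\phi\;d_{n-q}.$$
Then $d_n=-2i\sin(\omega/2)e^{i\omega/2}u_n$ and $d_{n-q}=e^{i\phi}d_n$. Since $e^{i\phi}\cos\phi-1=ie^{i\phi}\sin\phi$, we find
$$e_n-d_n=2\sin\phi\,\sin(\omega/2)\,e^{i(\phi+\omega/2)}\,u_n.\tag{5.1}$$
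The sequence $(u_n)$ does not converge. It satisfies (4.1), with total inertia $\cos\phi$, whenever $\rho A(u_n)$ contains the right side of (5.1) for all $n$.

THEOREM 5.1. *For $0<\theta<\pi/2$, $m\ge3$ and $q\ge1$,*
$$\cos\theta\le\alpha^*(\theta,q)\le\cos\frac{2q\,\theta}{2q+1},\qquad \cos\frac\pi m\le\alpha_m^*(q)\le\cos\frac{2q\,\pi}{(2q+1)m}.$$
*Hence $\inf_q\alpha^*(\theta,q)=\cos\theta$ and $\inf_q\alpha_m^*(q)=\cos(\pi/m)$.*

*Proof.* The lower bounds are Theorem 4.1. For the upper bounds take $\phi=2q\theta/(2q+1)$, so that $\phi+\omega/2=\theta$. By (5.1), the algorithm fails for a positive multiple of the rotation $u\mapsto e^{i\theta}u$. This map is maximal monotone, and it is $\theta$-sectorial by Lemma 2.1(iii).

For $\theta=\pi/m$ the rotation is $m$-cyclically monotone, as Asplund observed [3, 8]. Indeed, if a cycle is written as $v_k=\sum_{j=0}^{m-1}c_je^{2\pi ijk/m}$, then
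$$\sum_k\langle e^{i\pi/m}v_k,v_{k+1}-v_k\rangle=m\sum_j|c_j|^2\Big(\cos\frac{(2j-1)\pi}m-\cos\frac\pi m\Big)\le0 .\qquad∎$$

For small angles, long memory is not needed. A nonlinear operator shows that $\cos\theta$ is asymptotically exact for the classical method. Polygonal orbits were used for a related purpose, the heavy-ball method on convex functions, by Goujaud, Taylor and Dieuleveut [16].

THEOREM 5.2. *As $\theta\to0$,*
$$\alpha^*(\theta,1)=1-\tfrac12\theta^2+o(\theta^2).$$
*The upper estimate is given by periodic orbits, with constant inertia, of smooth, Lipschitz, strongly monotone maps of the plane.*

*Proof.* By Theorem 5.1 only the upper estimate remains. We construct a field whose curl lies strictly inside the unit circle. We then add a gradient which turns the field further at the points of the orbit.

Fix $0<\varepsilon<1/4$, and put $\kappa=(1-2\varepsilon)^2$ and $\gamma=\kappa(1/2-\varepsilon)$. Choose smooth functions $\chi,\eta:[0,\infty)\to[0,1]$ such that

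- $\chi=1$ on $[0,1-2\varepsilon]$ and $\chi=0$ on $[1-\varepsilon,\infty)$;
- $\eta$ is supported in $(1-\varepsilon,2)$ and equals $1$ near $1$.

Put $\psi(r)=2r^{-2}\int_0^r s\chi(s)\,ds$. Then $\psi=1$ near $0$, $0\le\psi\le1$, $\psi(1)\ge\kappa$ and $(r\psi)'=2\chi-\psi$.

There is a smooth $1$-periodic function $Q$ with $Q'(0)=\gamma$ and $Q''\ge-\kappa$. To obtain $Q'$, take the $1$-periodic function equal to $\gamma-\kappa t$ on $(-\varepsilon,1-\varepsilon)$. It has mean zero and its jumps are upward. Convolve it with an even smooth probability density supported in $(-\varepsilon,\varepsilon)$.

For a large integer $l$ put
$$\omega=\frac{2\pi}l,\qquad\tau=\frac{\tan(3\omega/2)-\gamma\omega}{\psi(1)}>0 .$$
For $u=re^{it}$ define
$$W(u)=\psi(r)\,iu,\qquad h(u)=\omega^2\eta(r)\,Q(t/\omega),\qquad A(u)=u+\tau W(u)+\nabla h(u).$$
The map $A$ is smooth and $A(0)=0$. In the orthonormal polar frame,
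$$W'=\chi\begin{pmatrix}0&-1\\1&0\end{pmatrix}+(\chi-\psi)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \nabla^2h=\begin{pmatrix}0&0\\0&r^{-2}\eta(r)\,Q''(t/\omega)\end{pmatrix}+O(\omega),$$
uniformly in $u$ for fixed $\varepsilon$. Thus $A'$ is bounded, and its symmetric part is at least
$$\big(1-\kappa(1-\varepsilon)^{-2}-O(\omega)\big)I .$$
For large $l$ the map $A$ is therefore Lipschitz and strongly monotone, and hence maximal monotone.

For $r\ge1-\varepsilon$ the Jacobian $A'$ is symmetric, so $\Omega=0$. For $r<1-\varepsilon$ we have $h=0$, and therefore
$$|\Omega|\le\tau\big(|X_1|^2+|X_2|^2\big),\qquad E\ge(1-\tau)\big(|X_1|^2+|X_2|^2\big).$$
Hence $A$ is $\theta_l$-sectorial with $\tan\theta_l=\tau/(1-\tau)$, and
$$\limsup_{l\to\infty}\frac{\theta_l}\omega\le c_\varepsilon:=\frac{3/2-\gamma}\kappa .$$

At the points $u_n=e^{-in\omega}$,
$$A(u_n)=\big(1+i\tau\psi(1)+i\gamma\omega\big)u_n=\big(1+i\tan(3\omega/2)\big)u_n .$$
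Compare this with (5.1) for $q=1$ and $\phi=\omega$. For a positive multiple of $A$, the sequence $(u_n)$ is a periodic orbit of the algorithm with constant inertia $\cos\omega$.

Finally, fix $c>c_\varepsilon$, and for small $\theta$ take $l=\lceil2\pi c/\theta\rceil$. Then $\theta_l\le c\omega\le\theta$, so $\alpha^*(\theta,1)\le\cos\omega$. Since $\omega/\theta\to1/c$,
$$\liminf_{\theta\to0}\frac{1-\alpha^*(\theta,1)}{\theta^2}\ge\frac1{2c^2}.$$
Let $c\downarrow c_\varepsilon$ and then $\varepsilon\to0$, so that $c_\varepsilon\to1$. ∎

REMARK 5.1. Plane rotations would suggest the wrong constant in Theorem 5.2. Suppose that $e^{-in\omega}$ is a nonconstant orbit of the one-step method with constant inertia $\alpha\in(0,1)$ for the map $u\mapsto\lambda u$. Then $\rho\lambda=(\alpha e^{i\omega}-1)(1-e^{i\omega})$, which gives
$$\operatorname{Re}\rho\lambda\le\alpha\sin^2\omega,\qquad|\operatorname{Im}\rho\lambda|\ge2\sqrt{\alpha(1-\alpha)}\,\sin^2\omega .$$
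So $|\arg\lambda|\le\theta$ forces $1-\alpha\le\frac14\tan^2\theta$. Nonlinear problems need asymptotically twice as much damping as these orbits indicate.

REMARK 5.2. (i) Suppose that GMSVIP (2.1) is solvable, that (2.3) is solvable for every $w\in H$, and that the condition of Remark 2.1(ii) holds for some $m\ge3$. Theorem 4.1 then makes the summability hypothesis of [19, Theorem 4.3] automatic whenever $\sup_n\alpha_n<\cos(\pi/m)$. It gives weak convergence of $u_n$ in every Hilbert space, and hence norm convergence in finite dimension. It does not cover merely pseudomonotone problems or variable step sizes, and it makes no assertion about the selections $\xi_n\in T(u_n)$.

(ii) We have not determined the exact values of $\alpha^*(\theta,q)$ and $\alpha_m^*(q)$ for fixed memory $q$, nor what happens at total inertia exactly $\cos\theta$.

## REFERENCES

[1] F. ALVAREZ, *On the minimizing property of a second order dissipative system in Hilbert spaces*, SIAM J. Control Optim., **38** (2000), 1102–1119.

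[2] F. ALVAREZ, H. ATTOUCH, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[3] E. ASPLUND, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 1–9.

[4] H. ATTOUCH, A. CABOT, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184** (2020), 243–287.

[5] H. ATTOUCH, J. PEYPOUQUET, *Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators*, Math. Program., **174** (2019), 391–432.

[6] J.-B. BAILLON, G. HADDAD, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26** (1977), 137–150.

[7] V. BARBU, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, New York, 2010.

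[8] S. BARTZ, H. H. BAUSCHKE, J. M. BORWEIN, S. REICH AND X. WANG, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal., **66** (2007), 1198–1223.

[9] H. H. BAUSCHKE, P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[10] Y. BENYAMINI, J. LINDENSTRAUSS, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, 2000.

[11] E. BLUM, W. OETTLI, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[12] H. BRÉZIS, *Propriétés régularisantes de certains semi-groupes non linéaires*, Israel J. Math., **9** (1971), 513–534.

[13] H. BRÉZIS, F. E. BROWDER, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., **18** (1975), 115–147.

[14] H. BRÉZIS, P.-L. LIONS, *Produits infinis de résolvantes*, Israel J. Math., **29** (1978), 329–345.

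[15] P. L. COMBETTES, L. E. GLAUDIN, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., **27** (2017), 2356–2380.

[16] B. GOUJAUD, A. TAYLOR AND A. DIEULEVEUT, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[17] G. GU, J. YANG, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., **30** (2020), 1905–1921.

[18] S. KAPLAN, *Abstract boundary value problems for linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa (3), **20** (1966), 395–419.

[19] K. R. KAZMI, A. KHALIQ AND A. RAOUF, *Iterative approximation of solution of generalized mixed set-valued variational inequality problem*, Math. Inequal. Appl., **10** (2007), 677–691.

[20] L. DE SIMON, *Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine*, Rend. Sem. Mat. Univ. Padova, **34** (1964), 205–223.
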